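\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Nondegenerate Periodic Solutions of Stochastic Game-Theoretic Riccati Differential Equations:\\ At Most $2n+1$ in a Chain, but Arbitrarily Many for $n\ge2$}
\author{Claude}
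\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many periodic solutions an $n\times n$ periodic Stochastic Game-Theoretic Riccati Differential Equation can have, and how they are arranged. Call a periodic solution nondegenerate if none of its multipliers equals $1$. Under the sign condition alone, a nondegenerate solution lying between two ordered periodic solutions is determined by the two subspaces on which it touches them, and there are fewer than $3^{n(n+1)}$ such solutions. An ordered chain of nondegenerate solutions has at most $2n+1$ members, and this is sharp. If a periodic stabilizing solution exists, backward integration either breaks down or converges to it exponentially, except for terminal values on two Lipschitz hypersurfaces. Unordered solutions obey no bound. For each $n\ge2$ we give one time-invariant plant for which a periodic state weight, of long period, produces arbitrarily many positive definite nondegenerate periodic solutions. On a piece of hypersurface, its period map can approximate any smooth orientation-preserving diffeomorphism. For $n=2$, a single arbitrarily weak noise suffices to make the count unbounded.

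\noindent\textbf{Keywords:} Stochastic Game-Theoretic Riccati Differential Equations; Periodic Solutions; Stabilizing Solutions; Loewner Order; Phase Portrait
\end{abstract}

\section{Introduction}

The object of this paper is the Stochastic Game-Theoretic Riccati Differential Equation (SGTRDE)
\begin{equation}\label{eq:ric}
\frac{d}{dt}X(t)+\cG(t,X(t))=0,\qquad X(t)\in\Sn,
\end{equation}
where
\begin{gather*}
\cG(t,X)=A_0^\top X+XA_0+\sum_{k=1}^rA_k^\top XA_k+M-S(t,X)^\top R(t,X)^{-1}S(t,X),\\
S(t,X)=B_0^\top X+\sum_{k=1}^rB_k^\top XA_k+L^\top,\qquad R(t,X)=R+\sum_{k=1}^rB_k^\top XB_k .
\end{gather*}
The coefficients $A_k\in\R^{n\times n}$, $B_k,L\in\R^{n\times m}$, $M\in\Sn$ and $R\in\mathbb S^m$ are continuous $\theta$-periodic functions of $t\in\R$. Every solution is required to satisfy the sign condition
\begin{equation}\label{eq:sign}
R(t,X(t))\text{ has $m_1$ negative and $m_2$ positive eigenvalues},\qquad m_1+m_2=m .
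\end{equation}
Here $m_1$ and $m_2$ are the numbers of inputs of the two players in a zero-sum linear-quadratic stochastic differential game.

Existence of the stabilizing solution is studied in \cite{DAM}, and Wang \cite{Wang} computes it from a sequence of sign-definite Riccati equations. The motivation given in \cite{Wang} is that neither an initial-value problem nor a boundary-value problem defines this solution. It does, however, satisfy the boundary condition $X(0)=X(\theta)$, and one may hope to reach it by integrating backward in time. We therefore ask: \emph{what are the other solutions of the periodic boundary-value problem, how many can there be, and can they obstruct backward integration?}

Without noise the answer is classical. Willems \cite{Willems} labelled the solutions of the algebraic equation between the two extremal ones by invariant subspaces, and Shayman \cite{Shayman} described the periodic phase portrait; see also \cite{AFIJ}. Nondegenerate periodic solutions correspond to Lagrangian spectral subspaces of a symplectic monodromy matrix, so there are at most $2^n$. With noise but constant coefficients, nondegenerate periodic solutions are equilibria, and B\'ezout's theorem bounds their number. Neither argument applies when noise and periodicity occur together.

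The stochastic literature has concentrated on the maximal, minimal and stabilizing solutions \cite{Damm,DFHM,DAM}. Gaubert and Qu \cite{GQ} proved contraction properties of the sign-definite flow in Thompson's metric. For games, Sun and Yong \cite{SY} proved convergence from the terminal value zero, for constant coefficients and under stability and uniform convexity--concavity assumptions. We know of no description of the remaining periodic solutions of \eqref{eq:ric}.

Our answer has three parts.
\begin{itemize}
\item \emph{Ordered solutions} (Theorem \ref{thm:order}). Between two ordered periodic solutions, a nondegenerate one is determined by a pair of subspaces, and there are fewer than $3^{n(n+1)}$ of them. A nondegenerate solution strictly between the two is stabilizing. A chain of nondegenerate solutions has at most $2n+1$ members. Only \eqref{eq:sign} is assumed.
\item \emph{Backward integration} (Theorem \ref{thm:ivp}). If a periodic stabilizing solution exists, its basin is exactly the interior of the set of terminal values whose solutions exist on all horizons. The rest of that set lies on two Lipschitz hypersurfaces.
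\item \emph{Unordered solutions} (Theorems \ref{thm:univ} and \ref{thm:weak}). For each $n\ge2$, such a hypersurface can carry arbitrarily many positive definite nondegenerate periodic solutions, or a horseshoe. This occurs under the hypotheses of \cite{Wang}, with all coefficients except $M$ constant. The period is chosen in the construction and may be long.
\end{itemize}

Several ideas come from elsewhere. For $n=1$, the bound three is of the type known for scalar equations whose right side has a third derivative of constant sign \cite{GL}. The unbounded count is analogous to the theorem of Lins Neto on Abel equations \cite{LN}. Complicated dynamics on unordered hypersurfaces of general monotone systems go back to Smale \cite{Smale} and Hirsch \cite{Hirsch}. Our construction combines realization on a centre manifold, as in \cite{Pol}, with Lie saturation \cite{Jur} and the generation of polynomial vector fields \cite{CLT}.

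Section \ref{sec:pre} fixes notation and quotes the tools. Section \ref{sec:main} contains the results and their proofs. Section \ref{sec:ex} gives an example attaining the chain bounds.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
\begin{itemize}
\item $\Sn$ is the space of real symmetric matrices and $\|\cdot\|$ is the spectral norm. The traceless subspace $\Sn_0$ has dimension $d=n(n+1)/2-1$.
\item $\preceq$ and $\prec$ denote the Loewner order, and $[H_-,H_+]=\{H:H_-\preceq H\preceq H_+\}$. A \emph{chain} is a totally ordered set.
\item For $N,P\succeq0$, the \emph{parallel sum} $N:P$ is defined by
\begin{equation}\label{eq:par}
x^\top(N:P)x=\min_{y+z=x}\,(y^\top Py+z^\top Nz).
\end{equation}
It is monotone in $N$ and $P$, is continuous along decreasing sequences, and has kernel $\ker N+\ker P$. For $N,P\succ0$ it equals $(N^{-1}+P^{-1})^{-1}$. See \cite{AD}.
\end{itemize}

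\subsection{The Game and the Period Map}

Equation \eqref{eq:ric} belongs to the system
\[
dx=(A_0x+B_0u)\,dt+\sum_{k=1}^r(A_kx+B_ku)\,dw_k,\qquad u=(u_1,u_2)\in\R^{m_1}\times\R^{m_2},
\]
with running cost $\gamma(x,u)=x^\top Mx+2x^\top Lu+u^\top Ru$. Player 1 maximizes and Player 2 minimizes.

Let $\mathcal D$ be the open set of pairs $(t,X)$ satisfying \eqref{eq:sign}. The eigenvalues of $R(t,X)$ are monotone in $X$. Hence, if $(t,H_\pm)\in\mathcal D$, then $(t,H)\in\mathcal D$ for all $H\in[H_-,H_+]$.

For a solution $X$ put $F_X=-R(t,X)^{-1}S(t,X)$ and $A_{k,X}=A_k+B_kF_X$. For $t\le0$, let $\Phi_X(t)$ be the transition matrix from time $t$ to time $0$ of the closed loop
\[
dx=A_{0,X}x\,dt+\sum_{k=1}^rA_{k,X}x\,dw_k .
\]
It is almost surely invertible. All closed loops are driven by the same Brownian motion.

Write $X(t;H)$ for the maximal backward solution in $\mathcal D$ with $X(0;H)=H$. The \emph{period map} $\cP(H)=X(-\theta;H)$ is smooth on its open domain. Its fixed points are the values at $0$ of the periodic solutions. ``Periodic'' always means $\theta$-periodic.

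\begin{definition}
Let $X$ be a periodic solution and let $\cM_X=D\cP(X(0))$. We call $X$ \emph{nondegenerate} if $1$ is not an eigenvalue of $\cM_X$. We call $X$ \emph{stabilizing} if, for some $c,\alpha>0$,
\begin{equation}\label{eq:stab}
\E|\Phi_X(t)x|^2\le ce^{\alpha t}|x|^2,\qquad t\le0,\ x\in\R^n .
\end{equation}
\end{definition}

By periodicity, \eqref{eq:stab} is the usual exponential stability in mean square.

\begin{remark}\label{rem:W}
When $L=0$, the hypotheses of \cite[Theorem 3.11]{Wang} follow from the conditions below, which we call \textbf{(W)}. They are used only to place our constructions within that setting.
\begin{itemize}
\item $M(t)\succ0$, and the block $R_{22}(t)$ weighting $u_2$ is positive definite.
\item Player 2 has a periodic strategy $u_2=Kx+Wu_1$ that stabilizes the system when $u_1=0$. Against it, the Riccati equation of Player 1 has a periodic stabilizing solution with negative definite control weight. In \cite{Wang} this is written $\mathcal A^\Sigma\ne\emptyset$.
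\end{itemize}
\end{remark}

\subsection{Two Classical Tools}

We use Milnor's bound \cite{Milnor}: a subset of $\R^p$ defined by polynomial equations of degree at most $2$ has at most $2\cdot3^{p-1}$ connected components. We also use the following form of Fenichel's theorem.

\begin{lemma}\label{lem:fen}
Let $y$ range over a Euclidean space or a circle, and let $\Omega$ be a closed ball or the whole circle, respectively. Consider a smooth system, $T$-periodic in $s$,
\[
\varepsilon\xi'=a(s,\xi,y,\varepsilon),\qquad y'=g(s,\xi,y,\varepsilon).
\]
Assume that $a(s,0,y,0)=0$, and that $D_\xi a(s,0,y,0)=C$ is a constant matrix with no eigenvalue on the imaginary axis. Assume that the time-$T$ map $f_0$ of $y'=g(s,0,y,0)$ is defined on $\Omega$, and fix $\ell\ge1$.

Then there is a ball (or the circle) $\Omega'\supset\Omega$ such that, for all small $\varepsilon>0$, there are $C^\ell$ maps $\psi_\varepsilon$ on $\Omega'$ and $f_\varepsilon:\Omega\to\Omega'$ with these properties:
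\begin{itemize}
\item[(i)] For $y\in\Omega$, the time-$T$ map sends $(\psi_\varepsilon(y),y)$ to $(\psi_\varepsilon(f_\varepsilon y),f_\varepsilon y)$. Along these trajectories, $\xi=O(\varepsilon)$ and $y(s)\in\Omega'$.
\item[(ii)] $f_\varepsilon\to f_0$ in $C^\ell(\Omega)$ as $\varepsilon\to0$.
\item[(iii)] Hyperbolic fixed points of $f_\varepsilon$ give hyperbolic fixed points of the full time-$T$ map.
\end{itemize}
\end{lemma}

\begin{proof}
Regard $s\in\R/T\mathbb Z$ as a slow variable. Choose $\Omega'$ so that its interior contains the reduced trajectories from $\Omega$ up to time $T$. By \cite[Theorem 9.1]{Fen}, there is a locally invariant graph $\xi=\psi(s,y,\varepsilon)$ over $(\R/T\mathbb Z)\times\Omega'$, of class $C^{\ell+1}$ in all variables, with $\psi(s,y,0)=0$. This gives (i) and (ii).

In the variables $(\xi-\psi,y)$, the variational equation along the graph is block triangular, with normal block $\varepsilon^{-1}(C+O(\varepsilon))$. That block has an exponential dichotomy for small $\varepsilon$, which gives (iii).
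\end{proof}

\section{The Main Results}\label{sec:main}

\subsection{Structural Properties of the Backward Flow}

The first two propositions are versions of the standard uniqueness and comparison arguments for Riccati equations (compare \cite{AFIJ,DAM}). We include proofs because only \eqref{eq:sign} is assumed.

\begin{proposition}\label{prop:diff}
Let $X,Y$ be solutions on $[t,0]$, and let $H=X(0)$. Then
\begin{align}
X(t)-Y(t)&=\E\big[\Phi_X(t)^\top(X(0)-Y(0))\Phi_Y(t)\big],\label{eq:diff}\\
D_HX(t;H)[\Delta]&=\E\big[\Phi_X(t)^\top\Delta\,\Phi_X(t)\big],\qquad\Delta\in\Sn.\label{eq:der}
\end{align}
\end{proposition}

\begin{proof}
The symmetric matrix
\[
\Lambda(X)=\begin{pmatrix}A_0^\top X+XA_0+\sum_kA_k^\top XA_k+M&S(t,X)^\top\\S(t,X)&R(t,X)\end{pmatrix}
\]
satisfies $\Lambda(X)\binom{I}{F_X}=\binom{\cG(t,X)}{0}$. Multiply $\Lambda(X)-\Lambda(Y)$ by $\binom{I}{F_X}^\top$ on the left and by $\binom{I}{F_Y}$ on the right. With $Z=X-Y$, this gives
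\[
\cG(t,X)-\cG(t,Y)=A_{0,X}^\top Z+ZA_{0,Y}+\sum_{k=1}^rA_{k,X}^\top ZA_{k,Y}.
\]
By It\^o's formula, $\E[\xi^\top Z\zeta]$ is constant when $\xi$ and $\zeta$ follow the closed loops of $X$ and $Y$. This is \eqref{eq:diff}. The displayed identity also shows that the derivative of $\cG$ at $X$ is its right side with $A_{k,Y}$ replaced by $A_{k,X}$. The same use of It\^o's formula for the variational equation gives \eqref{eq:der}.
\end{proof}

For a periodic solution we thus have $\cM_X^j\Delta=\E[\Phi_X(-j\theta)^\top\Delta\Phi_X(-j\theta)]$. So $\cM_X$ preserves the order, and $X$ is stabilizing exactly when $\cM_X$ has spectral radius less than $1$.

\begin{proposition}\label{prop:comp}
Let $H_-\preceq H_+$, and suppose that $X_\pm=X(\cdot;H_\pm)$ exist on $[t_0,0]$. Then $X(\cdot;H)$ exists on $[t_0,0]$ for every $H\in[H_-,H_+]$. On this order interval, $H\mapsto X(t;H)$ preserves both $\preceq$ and $\prec$.
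\end{proposition}

\begin{proof}
Suppose that all these solutions exist on $[t,0]$ for some $t\in[t_0,0]$. Integrating \eqref{eq:der} along segments shows that both orders are preserved there. The graphs therefore lie in the compact set
\[
\{(s,X):t_0\le s\le0,\ X_-(s)\preceq X\preceq X_+(s)\}\subset\mathcal D.
\]
From any point of this set, a solution can be continued for a fixed length of time. Starting at $t=0$, we reach $t_0$ in finitely many steps.
\end{proof}

The next inequality plays the role of a Schwarz--Pick lemma for order intervals. It replaces the concavity available in the sign-definite case.

\begin{proposition}\label{prop:pick}
Let $X_-\preceq X\preceq X_+$ be solutions on $[t,0]$, and put $V=(X-X_-):(X_+-X)$. Then
\[
\E\big[\Phi_X(t)^\top V(0)\Phi_X(t)\big]\preceq V(t).
\]
\end{proposition}

\begin{proof}
We may assume that $N=X-X_-$ and $P=X_+-X$ are positive definite. Indeed, we can replace $X_\pm(0)$ by $X_\pm(0)\pm\varepsilon I$, use Proposition \ref{prop:comp}, and let $\varepsilon\downarrow0$.

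For a symmetric $C^1$ function $U$ put
\[
\mathcal Q_U(x,u)=x^\top\dot Ux+2x^\top U(A_0x+B_0u)+\sum_{k=1}^r(A_kx+B_ku)^\top U(A_kx+B_ku).
\]
Completing the square, every solution $Y$ satisfies
\begin{equation}\label{eq:square}
\mathcal Q_Y(x,u)+\gamma(x,u)=(u-F_Yx)^\top R(\cdot,Y)(u-F_Yx).
\end{equation}

Fix a time and a vector $x$, and set $y=P^{-1}Vx$ and $z=N^{-1}Vx$. Then
\[
y+z=x,\qquad Py=Nz=Vx,\qquad x^\top\dot Vx=y^\top\dot Py+z^\top\dot Nz .
\]
Apply \eqref{eq:par} to the diffusion terms, and then use \eqref{eq:square}. For every $v\in\R^m$ we obtain
\begin{align*}
\mathcal Q_V(x,F_Xx)&\le\mathcal Q_P(y,F_Xy+v)+\mathcal Q_N(z,F_Xz-v)\\
&=(v-a)^\top R_+(v-a)-(v-b)^\top R_-(v-b),
\end{align*}
where $R_\pm=R(\cdot,X_\pm)$, $a=(F_{X_+}-F_X)y$ and $b=(F_X-F_{X_-})z$.

By \eqref{eq:sign}, $R_+$ is negative definite on a subspace $U_1$ of dimension $m_1$, and $R_-$ is positive definite on a subspace $U_2$ of dimension $m_2$. Since $R_-\preceq R_+$, we have $U_1\cap U_2=0$, and hence $\R^m=U_1\oplus U_2$. Choose $v$ with $v-a\in U_1$ and $v-b\in U_2$. This gives $\mathcal Q_V(x,F_Xx)\le0$, and It\^o's formula completes the proof.
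\end{proof}

\subsection{Ordered Periodic Solutions}

By Proposition \ref{prop:comp}, periodic solutions that are ordered at time $0$ are ordered at all times. Fix periodic solutions $X_-\preceq X_+$, and put $H_\pm=X_\pm(0)$ and $\mathcal I=[H_-,H_+]$. Then $\cP(\mathcal I)\subset\mathcal I$. The \emph{contact subspaces} of $H\in\mathcal I$ are
\[
\cK_-(H)=\ker(H-H_-),\qquad\cK_+(H)=\ker(H_+-H).
\]
The contact subspaces of a periodic solution are those of its value at $0$.

Let $\Phi_\pm=\Phi_{X_\pm}(-\theta)$. Let $\mathcal Z$ be the set of pairs of subspaces $(\cK_-,\cK_+)$ such that:
\begin{itemize}
\item both contain $\ker(H_+-H_-)$;
\item they are orthogonal with respect to the form $H_+-H_-$;
\item $\Phi_\pm\cK_\pm\subset\cK_\pm$ almost surely.
\end{itemize}
Identifying subspaces with their orthogonal projections, we regard $\mathcal Z$ as a subset of $\Sn\times\Sn$.

\begin{lemma}\label{lem:iso}
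The contact pair of a periodic solution $X$ between $X_-$ and $X_+$ belongs to $\mathcal Z$. If $X$ is nondegenerate, this pair is an isolated point of $\mathcal Z$.
\end{lemma}

\begin{proof}
Put $H=X(0)$ and $\cK_\pm=\cK_\pm(H)$. The first two conditions follow from $H_+-H_-=(H_+-H)+(H-H_-)$. Let $x\in\cK_-$ and $\Delta=H-H_-$. By monotonicity, $x^\top\cP(H_-+s\Delta)x$ is constant for $s\in[0,1]$. Differentiating at $s=0$ gives $\E|\Delta^{1/2}\Phi_-x|^2=0$, so $\Phi_-x\in\cK_-$ almost surely. The argument for $\cK_+$ is the same.

After a constant change of state coordinates, we may assume $H_+-H_-=\diag(I_\rho,0)$. For a pair $(\cK_-',\cK_+')\in\mathcal Z$, consider the face
\[
\mathcal F(\cK'_-,\cK'_+)=\{Y\in\mathcal I:\cK_\pm(Y)\supset\cK'_\pm\}.
\]
It consists of the matrices $H_-+\Pi_++E$ with $0\preceq E\preceq\Pi_0$. Here $\Pi_+$ is the orthogonal projection onto $\cK_+'\cap\R^\rho$, and $\Pi_0$ is the orthogonal projection onto $(\cK_-'+\cK_+')^\perp$. Its relative interior is the set of matrices whose contact pair is exactly $(\cK_-',\cK_+')$. By \eqref{eq:diff}, applied with $X_\pm$ as the second solution, $\cP$ maps this face into itself.

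Suppose that $X$ is nondegenerate and that $(\cK_-,\cK_+)$ is a limit of other pairs in $\mathcal Z$. Those pairs eventually have the form $(O_j\cK_-,O_j\cK_+)$, where the $O_j$ are orthogonal, fix $\ker(H_+-H_-)$ pointwise, and tend to $I$. Put
\[
\chi_j(Y)=H_-+O_j(Y-H_-)O_j^\top,\qquad\mathcal F=\mathcal F(\cK_-,\cK_+).
\]
The maps $\chi_j^{-1}\cP\chi_j$ send $\mathcal F$ into itself and converge to $\cP|_{\mathcal F}$ in $C^1$. The point $H$ is a nondegenerate fixed point of $\cP|_{\mathcal F}$ in the relative interior. By the implicit function theorem, the maps $\chi_j^{-1}\cP\chi_j$ have fixed points $H_j\to H$ in the relative interior. (If $\mathcal F$ is a point, take $H_j=H$.)

Then $\chi_j(H_j)\to H$ are fixed points of $\cP$ whose contact pairs differ from that of $H$. This is impossible, because a nondegenerate fixed point is isolated.
\end{proof}

\begin{theorem}\label{thm:order}
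The following statements hold for every SGTRDE \eqref{eq:ric} with the sign condition \eqref{eq:sign}.
\begin{enumerate}
\item Let $X_-\preceq X\preceq X_+$ be periodic solutions, with $X$ nondegenerate. No other periodic solution between $X_-$ and $X_+$ has the same contact pair as $X$. If $X_-\prec X\prec X_+$, then $X$ is stabilizing.
\item Fewer than $3^{n(n+1)}$ nondegenerate periodic solutions lie between any two ordered periodic solutions.
\item A chain of nondegenerate periodic solutions has at most $2n+1$ members. For $n=1$ there are at most three nondegenerate periodic solutions in all.
\item If $\tilde X$ is a periodic stabilizing solution, then a chain of periodic solutions $\succeq\tilde X$, degenerate or not, has at most $n+1$ members.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{1.} Put $V_X=(X(0)-H_-):(H_+-X(0))$. Its kernel is $\cK_-+\cK_+$, and Proposition \ref{prop:pick} gives $\cM_XV_X\preceq V_X$. The positive semidefinite matrices $\cM_X^jV_X$ therefore decrease to a fixed vector of $\cM_X$. By nondegeneracy, this limit is zero. If $X_-\prec X\prec X_+$, then $V_X\succ0$, so $\cM_X^j\to0$ and $X$ is stabilizing.

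Let $Y$ be a periodic solution with the same contact pair, and put $\Delta=X(0)-Y(0)$. Then $\Delta$ vanishes on $\cK_-+\cK_+=\ker V_X=\ker V_Y$. Hence, for some constant $C$,
\[
|\xi^\top\Delta\zeta|^2\le C\,(\xi^\top V_X\xi)(\zeta^\top V_Y\zeta),\qquad\xi,\zeta\in\R^n.
\]
Use \eqref{eq:diff} at $t=-j\theta$ and the Cauchy--Schwarz inequality:
\begin{equation}\label{eq:cs}
|x^\top\Delta x|^2\le C\,\big(x^\top(\cM_X^jV_X)x\big)\big(x^\top(\cM_Y^jV_Y)x\big).
\end{equation}
The first factor tends to zero, and the second is at most $x^\top V_Yx$. Thus $\Delta=0$.

\emph{2.} In terms of the projections $Q_\pm\in\Sn$, the set $\mathcal Z$ is defined by
\[
Q_\pm^2=Q_\pm,\qquad Q_\pm|_{\ker(H_+-H_-)}=\mathrm{id},\qquad Q_-(H_+-H_-)Q_+=0,\qquad(I-Q_\pm)\Psi_\pm Q_\pm=0 .
\]
Here $\Psi_\pm$ runs through a basis of the linear span of the support of the law of $\Phi_\pm$. These equations have degree at most $2$ in $n(n+1)$ variables. By Milnor's bound, $\mathcal Z$ has fewer than $3^{n(n+1)}$ isolated points. Now apply Lemma \ref{lem:iso} and part 1.

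\emph{3.} Take a finite chain, with $X_\pm$ its extreme members. Along the chain, $\cK_-$ decreases and $\cK_+$ increases. By part 1, at least one of them changes at each step. So the integer $\dim\cK_+-\dim\cK_-\in[-n,n]$ increases strictly. For $n=1$, all periodic solutions form one chain.

\emph{4.} Let $\tilde X\preceq X\preceq X_+$ be periodic. Put $\tilde H=\tilde X(0)$, $N=X(0)-\tilde H$ and $P=H_+-X(0)$. For $a>0$ let
\[
V^a=(N+aI):P=P^{1/2}\big(I+P^{1/2}(N+aI)^{-1}P^{1/2}\big)^{-1}P^{1/2}.
\]
This matrix has kernel $\cK_+$ and increases strictly with $a$ on the range of $P$. Hence $V^{a/2}\preceq\lambda V^a$ for some $\lambda<1$.

The fixed point $\tilde H$ is attracting, so there are $a>0$ and $j$ with $\cP^j(\tilde H-aI)\succeq\tilde H-\frac a2I$. Apply Proposition \ref{prop:pick} with lower solution $X(\cdot;\tilde H-aI)$. It gives
\[
\cM_X^jV^a\preceq V^{a/2}\preceq\lambda V^a .
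\]
The numbers $a$ and $j$ do not depend on $X$. Use \eqref{eq:cs} along multiples of $j$, with the matrices $V^a$ of two solutions in place of $V_X$ and $V_Y$. It shows that $\cK_+$ alone determines $X$. Thus $\dim\cK_+$ increases strictly along any finite chain with largest member $X_+$.
\end{proof}

\subsection{Convergence Analysis of Backward Integration}

Let $\mathcal E$ be the set of terminal values $H$ for which $X(\cdot;H)$ exists on $(-\infty,0]$. No boundedness is required.

\begin{theorem}\label{thm:ivp}
Assume that \eqref{eq:ric} has a periodic stabilizing solution $\tilde X$, with constants $c,\alpha$ in \eqref{eq:stab}. Let $\mathcal B$ be the set of $H\in\mathcal E$ such that $X(t;H)-\tilde X(t)\to0$ as $t\to-\infty$.
\begin{enumerate}
\item If $\eta>0$ and $H\pm\eta I\in\mathcal E$, then $H\in\mathcal E$ and
\[
\|X(t;H)-\tilde X(t)\|\le\frac c\eta\big(\|H-\tilde X(0)\|+\eta\big)^2e^{\alpha t},\qquad t\le0 .
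\]
\item $\mathcal B$ is the interior of $\mathcal E$.
\item There are two $1$-Lipschitz functions $\tau_\pm:\Sn_0\to\R$ whose graphs $\{y+\tau_\pm(y)I\}$ cover $\mathcal E\setminus\mathcal B$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{1.} By Proposition \ref{prop:comp}, $H+sI\in\mathcal E$ for $|s|\le\eta$. Fix $t\le0$ and a unit vector $x$, and put
\[
\phi(s)=x^\top\big(X(t;H+sI)-\tilde X(t)\big)x,\qquad C=c\big(\|H-\tilde X(0)\|+\eta\big)^2e^{\alpha t}.
\]
By \eqref{eq:der}, $\phi'(s)=\E|\Phi_{X(\cdot;H+sI)}(t)x|^2$. Then \eqref{eq:diff} and the Cauchy--Schwarz inequality give $\phi^2\le C\phi'$ on $[-\eta,\eta]$.

If $\phi(0)>0$, then $\phi>0$ and $(1/\phi)'\le-1/C$ on $[0,\eta]$. Hence $1/\phi(0)\ge\eta/C$. If $\phi(0)<0$, argue in the same way on $[-\eta,0]$. In all cases $|\phi(0)|\le C/\eta$.

\emph{2.} By part 1, the interior of $\mathcal E$ lies in $\mathcal B$. Conversely, $\mathcal B$ is open, being the basin of the attracting fixed point $\tilde X(0)$ of $\cP$.

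\emph{3.} Let $\mathcal E_+$ consist of the points of $\mathcal E$ with no point of $\mathcal E$ strictly above them, and define $\mathcal E_-$ with ``below''. By Proposition \ref{prop:comp}, every other point of $\mathcal E$ is interior.

No two points of $\mathcal E_+$ are strictly ordered. So if $y+\tau I$ and $y'+\tau'I$ belong to $\mathcal E_+$, with $y,y'\in\Sn_0$, then $|\tau-\tau'|\le\|y-y'\|$. Thus $\mathcal E_+$ is the graph of a $1$-Lipschitz function on a subset of $\Sn_0$, and such a function extends to all of $\Sn_0$. The same holds for $\mathcal E_-$.
\end{proof}

\subsection{An Auxiliary Control Problem}

We now show that the exceptional hypersurfaces can carry very complicated dynamics. The weight $M(t)$ will act as a control in a reduced system
\begin{equation}\label{eq:ctl}
y'=q(y)+\sum_ib_i(s)g_i(y),
\end{equation}
where $q$ and the $g_i$ are smooth vector fields on a Euclidean space or a circle.

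Call a smooth map on an open set \emph{attainable} if, on each compact subset and for each $\ell$, it is a $C^\ell$ limit of time-$T$ maps of \eqref{eq:ctl}. Here $T>0$ and the piecewise constant control $b$ may both vary. Compositions and locally smooth limits of attainable maps are attainable. Let $\cW$ be the set of smooth vector fields $v$ whose local flows $e^{sv}$, $s>0$, are attainable. Put $\mathfrak g=\cW\cap(-\cW)$. The next lemma is the Lie saturation argument \cite{Jur}, applied to maps.

\begin{lemma}\label{lem:sat}
The set $\cW$ is a convex cone, closed under locally smooth convergence, and it contains $q$ and $\pm g_i$. The set $\mathfrak g$ is a Lie algebra, and $\cW$ is invariant under the flows of complete fields in $\mathfrak g$.

If $\mathfrak g$ is dense in the smooth fields, then the time-one map of every smooth time-dependent field is attainable. The approximating controls may be taken to be $T$-periodic trigonometric polynomials.
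\end{lemma}

\begin{proof}
Closedness follows from continuous dependence of flows, and positive multiples correspond to rescaling time. Also $(q\pm jg_i)/j\to\pm g_i$.

Sums and brackets come from the product formulas: $(e^{hv}e^{hw})^j$ with $h=s/j$ tends to the flow of $v+w$, and $(e^{-hw}e^{-hv}e^{hw}e^{hv})^j$ with $h=\sqrt{s/j}$ tends to the flow of $[v,w]$. They converge locally with all derivatives, as one sees by applying them to the variational equations. The flow of a pushed-forward field is a conjugate of the original flow, which gives the invariance.

If $\mathfrak g$ is dense, then $\cW$ contains all smooth fields. A time-dependent field is handled by freezing it on short intervals. Finally, the Fej\'er means of a piecewise constant control are uniformly bounded and converge in $L^1$. The corresponding time-$T$ maps therefore converge in $C^\ell$ on compact sets.
\end{proof}

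For $n\ge2$ and $0\le\kappa<1$, put
\[
J=\diag(1,-1,0,\dots,0),\qquad G=I+\kappa J,\qquad\pi Z=Z-\frac{\Tr Z}{n}\,G .
\]
Since $\Tr G=n$, the map $\pi$ projects $\Sn$ onto $\Sn_0$.

\begin{lemma}\label{lem:lie}
Let $n\ge2$. For all sufficiently small $\kappa>0$, every orientation-preserving $C^\infty$ diffeomorphism of $\Sn_0$ is attainable for the system
\begin{equation}\label{eq:red}
y'=q(y)+b(s),\qquad q(y)=\pi(yGy),\qquad y,b\in\Sn_0 .
\end{equation}
The controls may be taken to be $T$-periodic trigonometric polynomials.
\end{lemma}

\begin{proof}
\emph{Step 1: linear fields.} Constant fields lie in $\mathfrak g$. Hence, for $\eta\in\Sn_0$ and $\lambda>0$, the cone $\cW$ contains $\lambda^{-1}(q(y+\lambda\eta)-q(\lambda\eta))$. Letting $\lambda\to\infty$, we obtain the field
\[
\mathsf L_\eta y=\pi(\eta Gy+yG\eta).
\]
It is linear in $\eta$, so it lies in $\mathfrak g$. Let $\mathfrak h$ be the Lie algebra generated by these operators. We claim that $\mathfrak h=\mathfrak{gl}(\Sn_0)$.

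For $n=2$, write $y=\left(\begin{smallmatrix}y_1&y_2\\y_2&-y_1\end{smallmatrix}\right)$. Then $q(y)=2\kappa(-y_2^2,\,y_1y_2)$. In matrix units, $\mathfrak h$ contains $E_{22}$, $E_{21}-2E_{12}$ and their commutator $E_{21}+2E_{12}$. These generate $\mathfrak{gl}_2$.

For any $n$, the map $Z\mapsto CZ+ZC^\top$ on $\Sn$ has trace $(n+1)\Tr C$. Therefore
\begin{equation}\label{eq:trace}
\Tr\mathsf L_\eta=(n+1)\Tr(\eta G)-\tfrac2n\Tr(\eta G^2),\qquad\Tr\mathsf L_J=2\kappa\big(n+1-\tfrac4n\big).
\end{equation}

Now let $n\ge3$, and first take $\kappa=0$. For commuting $\eta$ and $\zeta$, direct expansion gives
\[
[\mathsf L_\eta,\mathsf L_\zeta]y=\tfrac4n\big(\Tr(\eta y)\,\zeta-\Tr(\zeta y)\,\eta\big).
\]
So $\mathfrak h\supset\mathfrak{so}(\mathcal C)$ whenever $\mathcal C$ is the space of traceless matrices that are diagonal in a given orthonormal frame.

If subspaces $U_1,U_2$ share a unit vector $e$, then $\mathfrak{so}(U_1)$ and $\mathfrak{so}(U_2)$ generate $\mathfrak{so}(U_1+U_2)$. Indeed, their span contains $e\wedge u$ for all $u\in U_1+U_2$, and these elements generate. Two frames differing by a rotation in a coordinate plane share a vector $v$, because $n\ge3$. Their spaces $\mathcal C$ then share $vv^\top-I/n$. Such rotations connect all frames up to signs, and the spaces $\mathcal C$ span $\Sn_0$. Hence $\mathfrak h\supset\mathfrak{so}(\Sn_0)$.

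The operator $\mathsf L_J$ is self-adjoint, traceless and nonzero. The traceless self-adjoint operators form an irreducible $\mathfrak{so}(\Sn_0)$-module, so $\mathfrak h\supset\mathfrak{sl}(\Sn_0)$.

The property $\mathfrak h+\R\,\mathrm{id}=\mathfrak{gl}(\Sn_0)$ involves only finitely many brackets, so it persists for small $\kappa>0$. It implies $[\mathfrak h,\mathfrak h]=\mathfrak{sl}(\Sn_0)$. Since $\Tr\mathsf L_J\ne0$ for $\kappa>0$, the claim follows.

\emph{Step 2: reversing the drift.} By Step 1, $\cW$ is invariant under all linear maps of positive determinant. Take linear coordinates on $\Sn_0$, and sum the push-forwards of $q$ under the matrices $\diag(\epsilon_1,\dots,\epsilon_d)$ with $\epsilon_i=\pm1$ and determinant $1$. The monomial field $y_iy_j\partial_l$ is multiplied by the character $\epsilon_i\epsilon_j\epsilon_l$. This character is nontrivial, because $d\notin\{1,3\}$. So the sum vanishes, and $-q$ is a sum of elements of $\cW$. Thus $q\in\mathfrak g$.

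\emph{Step 3: polynomial fields.} The homogeneous quadratic fields are the direct sum of two nonisomorphic irreducible $\mathfrak{gl}_d$-modules: the divergence-free fields, and the fields $\mu(y)y$ with $\mu$ a linear form. By \eqref{eq:trace}, $q$ is not in the first. At $y=e_1e_2^\top+e_2e_1^\top$, the value $q(y)$ is a nonzero diagonal matrix, so $q$ is not in the second. Hence $\mathfrak g$ contains all quadratic fields.

For $i\ne j$ we have
\begin{gather*}
[y_i^2\partial_i,y^\beta\partial_i]=(\beta_i-2)y_iy^\beta\partial_i,\qquad
[y_iy_j\partial_i,y^\beta\partial_i]=(\beta_i-1)y_jy^\beta\partial_i,\\
[y_i^2\partial_j,y_iy_j\partial_i]=y_i^3\partial_i-2y_i^2y_j\partial_j .
\end{gather*}
By induction on the degree, as in \cite{CLT}, these give every monomial field $y^\nu\partial_i$ of degree at least $3$. The first formula covers $\nu_i\notin\{0,3\}$. The second covers the remaining cases except $y_i^3\partial_i$, which the third supplies. So $\mathfrak g$ is dense.

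\emph{Step 4: diffeomorphisms.} The family $\lambda f(0)+(f(\lambda y)-f(0))/\lambda$ joins $Df(0)$ to $f$ through diffeomorphisms. Since $\det Df(0)>0$, the map $f$ is smoothly isotopic to the identity. It is therefore the time-one map of a time-dependent field, and Lemma \ref{lem:sat} applies.
\end{proof}

\subsection{Unordered Periodic Solutions}

Fix $n\ge2$ and $\kappa$ as in Lemma \ref{lem:lie}. Take $m_1=m_2=n$, $r=n^2$, and the constant coefficients
\begin{equation}\label{eq:plant}
\begin{gathered}
A_0=-2G,\qquad B_0=\big(\sqrt2\,G^{1/2}\ \ G^{1/2}\big),\qquad R=\diag(-I_n,I_n),\qquad L=0,\\
\{A_k\}_{k=1}^r=\{n^{-1/2}e_ie_j^\top G^{1/2}\}_{i,j=1}^n,\qquad B_1=\dots=B_r=0 .
\end{gathered}
\end{equation}
Condition \eqref{eq:sign} holds for all $X$, and
\begin{equation}\label{eq:Z}
\cG(t,2I+Z)=ZGZ+\frac{\Tr Z}{n}\,G+M(t)-2G .
\end{equation}

\begin{theorem}\label{thm:univ}
Let $f$ be an orientation-preserving $C^\infty$ diffeomorphism of $\Sn_0$, let $\Omega\subset\Sn_0$ be a closed ball, and let $\ell\ge1$ and $0<\delta<1/2$. There are $\theta>0$ and a $\theta$-periodic trigonometric polynomial $M$, with $\|M(t)-2G\|<\delta$, such that the SGTRDE with coefficients \eqref{eq:plant} has the following properties.
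\begin{enumerate}
\item Conditions \textup{(W)} hold, and there is a periodic stabilizing solution within $\delta$ of $I$.
\item There are a ball $\Omega'\supset\Omega$, a $C^\ell$ embedding $\iota:\Omega'\to\Sn$ and a map $\hat f:\Omega\to\Omega'$ such that
\[
\cP\circ\iota=\iota\circ\hat f\ \text{ on }\Omega,\qquad\|\hat f-f\|_{C^\ell(\Omega)}<\delta .
\]
\item Solutions with terminal value in $\iota(\Omega)$ stay within $\delta$ of $2I$ on $[-\theta,0]$. Hyperbolic fixed points of $\hat f$ give nondegenerate periodic solutions.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:lie}, choose a $T$-periodic trigonometric polynomial $b$ such that the time-$T$ map of \eqref{eq:red} is within $\delta/2$ of $f$ in $C^\ell(\Omega)$. For small $\varepsilon>0$, put
\[
M(t)=2G+\varepsilon^2b(-\varepsilon t),\qquad\theta=T/\varepsilon .
\]
Substitute $s=-\varepsilon t$ and $X=2I+\varepsilon(y+\xi G)$, with $y\in\Sn_0$ and $\xi\in\R$. By \eqref{eq:Z}, equation \eqref{eq:ric} becomes
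\[
\varepsilon\xi'=\xi+\frac\varepsilon n\Tr\Gamma,\qquad y'=\pi\Gamma+b(s),\qquad\Gamma=(y+\xi G)G(y+\xi G).
\]
Lemma \ref{lem:fen} applies with $C=1$ and reduced equation \eqref{eq:red}. For small $\varepsilon$ it gives parts 2 and 3, with $\hat f=f_\varepsilon$ and $\iota(y)=2I+\varepsilon(y+\psi_\varepsilon(y)G)$.

For part 1, write
\[
\cG(t,I+U)=\mathcal LU+UGU+M(t)-2G,\qquad\mathcal LU=-GU-UG+\frac{\Tr U}{n}\,G .
\]
The semigroup $e^{s\mathcal L}$ preserves the order and $\mathcal LI=-G\prec0$, so it decays exponentially. Apply the contraction principle to
\[
U(t)=\int_0^\infty e^{s\mathcal L}\,(UGU+M-2G)(t+s)\,ds .
\]
This gives a periodic solution $\tilde X=I+O(\varepsilon^2)$. Its closed loop satisfies
\[
A_{0,\tilde X}^\top+A_{0,\tilde X}+\sum_{k=1}^rA_k^\top A_k=-G+O(\varepsilon^2)\prec0,
\]
so $\tilde X$ is stabilizing.

Finally, $M\succ0$ and $R_{22}=I$. Take $K=-G^{1/2}\tilde X$ and $W=0$. With $u_1=0$, the expression corresponding to the last display is $-5G+O(\varepsilon^2)$, so this strategy stabilizes the system. The Riccati equation of Player 1 against it has control weight $-I$. It is solved by $\tilde X$, with the same closed loop as above. Hence (W) holds.
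\end{proof}

\begin{corollary}\label{cor:many}
For each $n\ge2$ and the fixed coefficients \eqref{eq:plant}, each of the following occurs under \textup{(W)}, for a suitable period and a weight $M(t)$ arbitrarily close to $2G$.
\begin{enumerate}
\item There are at least $N$ positive definite nondegenerate periodic solutions, for any prescribed $N$.
\item The period map has a compact invariant set of positive definite matrices on which its topological entropy is positive.
\item The exceptional set $\mathcal E\setminus\mathcal B$ of Theorem \ref{thm:ivp} contains an embedded ball of codimension one.
\end{enumerate}
\end{corollary}

\begin{proof}
For part 1, choose $f$ with $N$ hyperbolic fixed points inside $\Omega$. For part 2, choose $f$ with a horseshoe inside $\Omega$, which is possible since $d\ge2$. For part 3, choose $f$ mapping $\Omega$ into its interior. Each property persists under $C^1$-small perturbations. In the last case, solutions from $\iota(\Omega)$ remain near $2I$ for all $t\le0$, whereas $\tilde X$ is near $I$.
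\end{proof}

Without noise, a $2\times2$ equation has at most four nondegenerate periodic solutions. One weak noise is enough to remove this bound.

\begin{theorem}\label{thm:weak}
Let $n=2$, $r=1$, $J=\diag(1,-1)$ and
\[
A_0=-2I,\quad A_1=\sigma J,\quad B_0=(\sqrt2\,I\ \ I),\quad B_1=0,\quad R=\diag(-I,I),\quad L=0 .
\]
For every $N$ there are a periodic trigonometric polynomial $b:\R\to\mathbb S^2_0$ and $\sigma_0>0$ with the following property. For $0<\sigma<\sigma_0$, the SGTRDE with $M(t)=3I+\sigma^2b(-\sigma^2t)$ satisfies \textup{(W)} and has at least $N$ positive definite nondegenerate periodic solutions.
\end{theorem}

\begin{proof}
Put $\varepsilon=\sigma^2$ and $s=-\varepsilon t$. Then $\cG=(X-2I)^2-I+\varepsilon(JXJ+b)$. Write
\[
X=(2+\tau)I+\rho\begin{pmatrix}\cos\varphi&\sin\varphi\\ \sin\varphi&-\cos\varphi\end{pmatrix},\qquad b=\begin{pmatrix}b_1&b_2\\b_2&-b_1\end{pmatrix}.
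\]
Near $\rho=1$, equation \eqref{eq:ric} becomes
\[
\varepsilon\tau'=\tau^2+\rho^2-1+O(\varepsilon),\qquad\varepsilon\rho'=2\tau\rho+O(\varepsilon),\qquad
\varphi'=-\sin2\varphi+\frac{b_2\cos\varphi-b_1\sin\varphi}{\rho}.
\]
This has the form of Lemma \ref{lem:fen}, with $\xi=(\tau,\rho-1)$ and $C=\left(\begin{smallmatrix}0&2\\2&0\end{smallmatrix}\right)$.

For the reduced system on the circle, $\mathfrak g$ contains $\cos\varphi\,\partial$, $\sin\varphi\,\partial$ and their bracket $\partial$. Rotating the drift shows that $\mathfrak g$ also contains $\sin2\varphi\,\partial$ and $\cos2\varphi\,\partial$. The identity $[e^{i\varphi}\partial,e^{ij\varphi}\partial]=i(j-1)e^{i(j+1)\varphi}\partial$ then gives all trigonometric polynomial fields.

By Lemma \ref{lem:sat}, we can choose $b$ so that the reduced period map is $C^1$-close to the time-one map of $\sin(N\varphi)\,\partial$. It then has at least $N$ hyperbolic fixed points. By Lemma \ref{lem:fen}, these give nondegenerate periodic solutions for all small $\varepsilon$. The eigenvalues of these solutions stay close to $1$ and $3$.

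Conditions (W) follow as in Theorem \ref{thm:univ}, from $\cG(t,I+U)=-2U+U^2+O(\varepsilon)$, with $K=-\tilde X$ and $W=0$.
\end{proof}

\section{A Sharp Example}\label{sec:ex}

For any $n\ge1$, take $M=I$, $L=0$, $R=\diag(-I_n,I_n)$ and the system
\[
dx_i=-4x_i\,dt+(x_i+u_{1,i})\,dw_i+(x_i+u_{2,i})\,dw_{n+i},\qquad i=1,\dots,n .
\]
The sign condition holds whenever all $|X_{ii}|<1$. The equation decouples:
\[
\cG(X)_{ij}=-8X_{ij}\quad(i\ne j),\qquad\cG(X)_{ii}=\frac{p(X_{ii})}{1-X_{ii}^2},\qquad p(x)=8x^3-x^2-6x+1 .
\]
The values of $p$ at $-1,0,\frac12,1$ are $-2,1,-\frac54,2$. So $p$ has three simple roots $\lambda_-<\lambda_0<\lambda_+$ in $(-1,1)$.

The diagonal matrices with entries among these roots are $3^n$ constant solutions. They are nondegenerate for every period $\theta$, and they all lie between $\lambda_-I$ and $\lambda_+I$. By Theorem \ref{thm:order}, $\lambda_0I$ is stabilizing.

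Raise the diagonal entries one at a time, first from $\lambda_-$ to $\lambda_0$ and then from $\lambda_0$ to $\lambda_+$. This gives a chain of $2n+1$ solutions, of which $n+1$ are $\succeq\lambda_0I$. Parts 3 and 4 of Theorem \ref{thm:order} are therefore sharp for every $n$. For $n=1$ we have $\mathcal E=[\lambda_-,\lambda_+]$, so both hypersurfaces in Theorem \ref{thm:ivp} are needed.

Nondegeneracy cannot be omitted from parts 1--3 of Theorem \ref{thm:order}, since every constant matrix is a solution when $\cG\equiv0$. We do not know the best bound in part 2. It lies between $3^n$ and $3^{n(n+1)}$.

\end{document}
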